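# LIMITING POSTERIOR DISTRIBUTION OF A DIRICHLET PROCESS WITH UNKNOWN PRECISION FROM QUANTAL RESPONSE DATA

Claude

*Autonomous unpublished manuscript*

A tolerance distribution is given a Dirichlet process prior whose precision $M$ has a gamma distribution with rate $b$, and $N$ quantal responses are observed at random doses. On the dose range, the dose distribution, the true cdf and the prior guess are assumed to have continuous positive densities, and the last two cdf's to stay away from 0 and 1. For all but countably many $b$, it is shown that the posterior of $M/N^{1/3}$ concentrates at a positive constant, and that the posterior of the cdf near an interior dose has a limit on the scale $N^{-1/3}$. The limit belongs to a one-parameter family of random laws built from a gamma process and a Brownian motion. It determines the limiting risk of the Bayes estimator and the limiting coverage of credible intervals, which lies strictly between 0 and 1. When the dose range is cut into $J$ pieces with independent precisions, and $J\to\infty$ after $N\to\infty$, the parameter becomes free of the true cdf, the design and the prior guess, again for all but countably many $b$. In this iterated limit, an adjustment of the credibility level that involves no unknown quantity gives any prescribed coverage.

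*AMS 2020 subject classifications.* Primary 62G20, 62F15; secondary 62G15, 62P10.

*Key words and phrases.* Dirichlet process, quantal response, current status data, precision parameter, cube root asymptotics, coverage of credible intervals.

## 1. Introduction

In a bioassay, the $i$th of $N$ subjects receives a dose $D_i$ and has an unobserved tolerance with cdf $F_0$. All that is recorded is the indicator $U_i$ that the tolerance does not exceed the dose. A standard Bayesian analysis gives the cdf the Dirichlet process (DP) prior $\mathrm{DP}(MH)$ of Ferguson (1973), with prior guess $H$ and precision $M$. Since Escobar and West (1995) it has been customary to give $M$ a gamma distribution. We ask what the posterior of $F(x)$ then looks like for large $N$, and how often its credible intervals contain $F_0(x)$.

Antoniak (1974) identified the posterior as a mixture of DP's, and Gelfand and Kuo (1991) showed how to sample it. Bhattacharya (1981) derived its asymptotic form for a fixed number of doses, a precision proportional to $N$, and data that agree with the prior guess to order $N^{-1/2}$. Chae (2023) proved a normal limit for sufficiently sparse grids of doses. For doses that fill an interval, Ghosal and van der Vaart (2007) obtained the global rate $(\log N/N)^{1/3}$ with fixed $M$. In the related problem of a decreasing density, Salomond (2014) and Jongbloed, van der Meulen and Pang (2021) obtained the pointwise rate $N^{-2/9}$, up to logarithms. We know of no published pointwise limit distribution for these posteriors.

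Other methods are better understood. The estimator of Ayer et al. (1955) has a limit law on the scale $N^{-1/3}$ (Groeneboom and Wellner (1992)), and the likelihood ratio is asymptotically pivotal (Banerjee and Wellner (2001)). The closest Bayesian result is due to Chakraborty and Ghosal (2021) in monotone regression. They project an unconstrained posterior on the monotone functions, find a limiting coverage free of nuisance parameters, and recalibrate the credibility level. We use their idea of recalibration, but we study the posterior itself.

The following assumption is in force throughout.

**(A)** The pairs $(D_i,U_i)$ are i.i.d., with $P[U_i=1\mid D_i]=F_0(D_i)$. The doses lie in $[0,1]$ and have a continuous positive density $g$ there. On $[0,1]$, the cdf's $F_0$ and $H$ take values in $(0,1)$ and have continuous positive derivatives $f$ and $h$.

Write

$$n=N^{1/3},\qquad \kappa=\frac{g}{F_0(1-F_0)},\qquad \tau=(\kappa f^2)^{-1/3},\qquad \nu=f\tau, \tag{1}$$

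so that $\kappa\tau\nu^2=1$.

Sections 2 and 3 treat a given precision $M=cn$. Theorem 1 shows that, for $0<x<1$, the posterior of the process $n\{F(x+\tau t/n)-F_0(x)\}/\nu$ converges to a random law $P_m$ with $m=ch(x)\tau(x)$.

Section 4 shows that a gamma prior with rate $b$ selects this regime by itself. For all but countably many $b$, the posterior of $M/n$ concentrates at the unique minimizer of

$$(b+K)c+\int_0^1\frac{\psi(ch\tau)}{\tau}\,dx .$$

Here $K$ is a Kullback–Leibler divergence between $H$ and $F_0$, and $\psi$ is a universal function defined by the laws $P_m$. The limiting posterior, risk and coverage follow (Theorem 2). They depend on the prior guess over the whole dose range. Theorem 3 removes this dependence, and the dependence of the coverage on $F_0$ and $g$, by giving $J$ pieces of the dose range their own precisions and letting $J\to\infty$ after $N\to\infty$. The limitations of the results are collected in Remark 3.

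## 2. Bounds for the posterior when the precision is given

It costs little to treat $J$ pieces from the start. Fix $J\ge1$ and call $0,1/J,\dots,1$ the *knots*. The $J-1$ inner knots cut the real line into intervals $B_1,\dots,B_J$. Put $H_j=H(\cdot\mid B_j)$. Given $M_1,\dots,M_J$, let $(F(B_1),\dots,F(B_J))$ be uniform on the simplex and let $F(\cdot\mid B_j)\sim\mathrm{DP}(M_jH_j)$, all independently. For $J=1$ this is $\mathrm{DP}(MH)$. Write $\alpha=\sum M_jH_j$.

In this section and the next, $M_j=c_jn$, where $\mathbf c=(c_1,\dots,c_J)$ ranges over a compact set $\mathcal C\subset(0,\infty)^J$. The posterior is $\Pi_{\mathbf c}$ and its mean is $\hat F_{\mathbf c}$. The symbols $P$ and $E$ refer to sampling under $F_0$, and are outer where necessary. We take $N$ large. The letter $C$ denotes a large constant that may change from line to line and may depend on $F_0,g,H,J,\mathcal C$.

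Stretch the dose axis by the factor $n$, so that doses and knots lie in $[0,n]$, and put

$$X(t)=n\{F(t/n)-F_0(t/n)\},\qquad e(I)=\int_I X(t)^2\,dt .$$

Let $L_I$ be the likelihood ratio of $F$ to $F_0$ for the subjects with $nD_i\in I$. Let $L=L_{[0,n]}$, and let $\Lambda_N(\mathbf c)$ be the prior mean of $L$. Let $f_*$ and $f^*$ be the minimum and maximum of $f$. Since $F$ is nondecreasing, $X$ decreases at rate at most $f^*$. Hence, for $1\le t\le n-1$ and $\beta\ge2f^*$,

$$|X(t)|>\beta\quad\text{implies}\quad e([t-1,t+1])\ge\beta^2/4. \tag{2}$$

Consider an interval, possibly unbounded, that lies within one $B_j$. Under the prior, given $F$ outside the interval, the normalized restriction of $F$ to it is a DP whose parameter is the restriction of $\alpha$. We call this conditional law a *Dirichlet bridge*. The corresponding conditional posterior is the bridge reweighted by the likelihood of the subjects in the interval. It depends on the outside only through the two end values.

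Cut the interval into $q$ cells with $\alpha$-masses $\sigma_l$, and let $d_l$ be the increments of $nF$ over them. With $\sigma=\sum\sigma_l$ and $d=\sum d_l$, the bridge gives $(d_1,\dots,d_{q-1})$ the density $\Gamma(\sigma)d^{1-\sigma}\prod d_l^{\sigma_l-1}/\Gamma(\sigma_l)$. If the $\sigma_l$ are bounded away from 0, Stirling's formula shows that its logarithm is

$$-\sum\sigma_l\log\frac{\sigma_l\,d}{\sigma\,d_l}+\sum\log\frac{\sigma_l^{1/2}}{d_l}-\log\frac{\sigma^{1/2}}{d}+O(q). \tag{3}$$

Also, with $\chi(u)=u-1-\log u$,

$$\sum\sigma_l\log\frac{\sigma_l\,d}{\sigma\,d_l}=\min_{\lambda>0}\sum\sigma_l\,\chi(\lambda d_l/\sigma_l). \tag{4}$$

A *block* is a subinterval of $[0,n]$ of length between 1 and 2. For a block $I$ containing $N_I$ doses, put

$$R_I=n^{-2}N_I+n^{-1}\max_{t\in I}\Big|\sum_{nD_i\in I,\ nD_i\le t}\{U_i-F_0(D_i)\}\Big| .$$

**Lemma 1.** (i) *Let $I\subset[0,n]$ be an interval of length $w$. Let $\mathcal F$ be a class of cdf's such that, on $I/n$, each of $F^{1/2}$ and $(1-F)^{1/2}$ takes values in a fixed interval of length $r$. If $z\ge C(n^2r^2w)^{1/3}$, then*

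$$P\big[\sup\{L_I:F\in\mathcal F,\ e(I)\ge z\}>e^{-z/C}\big]\le4e^{-z/C}.$$

*Here $C$ depends only on $g$.*

(ii) *If $|X|\le y$ on a block $I$, where $1\le y\le n^{1/2}$, then $|\log L_I|\le Cy^2R_I$. Moreover $ER_I\le C$, and for $q$ disjoint blocks, $P[\sum R_I^2>Cq]\le Ce^{-q}$.*

**Proof.** (i) Theorem 1 of Wong and Shen (1995) provides universal constants $k_1,\dots,k_4>0$ with the following property. Suppose that the Hellinger bracketing entropy $\mathcal H$ of a class of densities satisfies

$$\int_0^{\sqrt2\,\varepsilon}\mathcal H(u/k_3)^{1/2}\,du\le k_4N^{1/2}\varepsilon^2 .$$

Then, except with probability $4\exp(-k_2N\varepsilon^2)$, every member at Hellinger distance at least $\varepsilon$ from the truth has likelihood ratio at most $\exp(-k_1N\varepsilon^2)$.

Apply this to the densities of $(D,U)$ whose response curve is $F$ on $I/n$ and $F_0$ elsewhere. The squared Hellinger distance from the truth is at least $e(I)/(CN)$. Monotone functions with values in $[0,1]$ have $L_2$ bracketing entropy at most $C/u$ under every probability measure (van der Vaart and Wellner (1996), Theorem 2.7.5). By scaling, $\mathcal H(u)\le Cr(w/n)^{1/2}/u$. The integral condition therefore holds when $N\varepsilon^2\ge C(n^2r^2w)^{1/3}$, which proves (i).

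(ii) Let $\phi=\operatorname{logit}F-\operatorname{logit}F_0$, and let $\mathrm{KL}(p,p')$ be the divergence between two Bernoulli laws. Then

$$\log L_I=\sum_{nD_i\in I}\{U_i-F_0(D_i)\}\phi(D_i)-\sum_{nD_i\in I}\mathrm{KL}(F_0(D_i),F(D_i)). \tag{5}$$

By monotonicity, both the supremum of $|\phi|$ and the variation of $\phi$ on $I/n$ are at most $Cy/n$. Each divergence is at most $Cy^2/n^2$. Summation by parts gives the first bound, and Doob's inequality gives $ER_I\le C$.

Except with probability $ne^{-n^2/C}$, all $q$ blocks have $N_I\le Cn^2$. Given such doses, the $R_I$ are independent, and Hoeffding's maximal inequality bounds the conditional mean of $\exp(R_I^2/C)$ by 2. Markov's inequality gives the last assertion. ∎

**Lemma 2.** *There is a constant $A$ for which the following hold.*

(i) *If $I=[s,s']\subset[0,n]$ has length $w\ge C$ and no knot in its interior, then*

$$E\sup\Pi_{\mathbf c}[\,e(I)>Aw\mid X(s),X(s')\,]\le Ce^{-w/C},$$

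*where the supremum is over $\mathbf c\in\mathcal C$ and $|X(s)|,|X(s')|\le w^{1/5}$.*

(ii) *$E\sup_{\mathbf c}\Pi_{\mathbf c}[e([0,n])>An]\le Ce^{-n/C}$. Also $\inf_{\mathbf c}\Lambda_N(\mathbf c)\ge e^{-Cn}$, except with probability $Ce^{-n/C}$.*

(iii) *For $n^{-1/10}\le\delta\le1/(8J)$, let $I_\delta$ be the part of $[0,n]$ within $\delta n$ of a knot. Then $E\sup_{\mathbf c}\int e(I_\delta)\,d\Pi_{\mathbf c}\le C\delta^{1/3}n$, with $C$ free of $\delta$.*

**Proof.** (i) Cut $I$ into blocks. Let $X_0$ be the path that moves from $X(s)$ to 0 at speed $f_*/2$, stays at 0, and then moves at the same speed so as to reach $X(s')$ at $s'$. Call *the tube* the event that $|X-X_0|\le f_*/8$ at all division points.

On the tube all $\sigma_l$ and $d_l$ lie between $1/C$ and $C$. By (3), and (4) with $\lambda=1$, the tube has bridge probability at least $e^{-Cw}$. On the tube, $|X|$ is bounded on the $l$th block by a number $y_l\ge1$, with $\sum y_l^4\le Cw$. Lemma 1(ii) and the Cauchy–Schwarz inequality give $L_I\ge e^{-Cw}$ on all the tubes simultaneously, except with probability $Ce^{-w/C}$. The denominator in Bayes' formula is then at least $e^{-Cw}$.

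For the numerator apply Lemma 1(i) with $r=Cw/n$ and $z=Aw$, and take $A$ large.

(ii) Use the tube $|X|\le f_*/8$ at the division points of $[0,n]$, the knots being among them. The two unbounded cells have $\sigma_l$ and $d_l$ of order $n$. By (3) and (4) in each $B_j$, the tube has prior probability at least $e^{-Cn}$. Now argue as before, with $r=1$.

(iii) By (ii), and because $e([0,n])\le N$ always, we may restrict attention to the event $e([0,n])\le An$. Fix an inner knot. By (2) there are points $s,s'$, one on each side of it and at integer distances from it between $\delta n$ and $2\delta n$, at which $|X|\le C\delta^{-1/2}\le(\delta n)^{1/5}$. Also $|X|\le Cn^{1/2}$ on $[1,n-1]$. So the two adjoining intervals $B_j,B_{j+1}$ each have $F$-mass at least $1/C$ outside $(s/n,s'/n]$.

For a given pair $(s,s')$, these are conditions on $F$ outside $(s/n,s'/n)$. Condition on that part of $F$ and put $w=s'-s$. The prior density of the increments inside is proportional to

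$$F(B_j)^{1-M_j}F(B_{j+1})^{1-M_{j+1}}\prod d_l^{\sigma_l-1}.$$

The first two factors vary by at most a factor $e^{Cw}$. Hence the tube of part (i) still has probability at least $e^{-Cw}$.

At the knot 0, use the bridge on $(-\infty,s']$, put $w=s'$, and start $X_0$ at 0. In (4) choose $\lambda$ so that the term of the unbounded cell vanishes. Then (3) again gives the tube probability at least $e^{-Cw}$. The last knot is treated in the same way.

In each case Lemma 1(i), with $r=1$ and $z=C\delta^{1/3}n$, shows that $e$ exceeds $z$ on the chosen interval with conditional posterior probability at most $Ce^{-\delta n/C}$. This bound is uniform in $\mathbf c$ and in the conditioning, outside a set of samples of probability $Ce^{-\delta n/C}$. Summing over at most $n^2$ pairs for each knot proves (iii). ∎

We next pass from averages to a single point. Let $x\in(0,1)$ be at distance at least $\delta>0$ from the knots, and put $t_0=nx$. For $T\le\delta n$, let $\Pi_{\mathbf c,T}$ be the conditional posterior on $[t_0-T,t_0+T]$ given $X(t_0\pm T)=0$. Put $\Pi_{\mathbf c,\infty}=\Pi_{\mathbf c}$.

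**Lemma 3.** *Let $T\le\delta n$ or $T=\infty$. For positive integers $v\le\min(T,\delta n/2)$ and for $y>0$,*

$$E\sup_{\mathbf c}\Pi_{\mathbf c,T}\big[e([t_0-v,t_0+v])>8Av\big]\le Ce^{-v/C}, \tag{6}$$

$$E\sup_{\mathbf c}\Pi_{\mathbf c,T}\big[|X(t_0)|>y\big]\le Ce^{-y/C}. \tag{7}$$

*Here $C$ depends on $\delta$, but not on $x$ or $T$.*

**Proof.** Fix a large $\beta$ and call $t$ good if $|X(t)|\le\beta$. Among the points $t_0+\mathbb Z$ and $t_0\pm T$, let $s$ be the largest good point not exceeding $t_0-v$, and $s'$ the smallest good point not below $t_0+v$. For finite $T$ they exist. For $T=\infty$, (2) shows that they exist within $\delta n$ of $t_0$ whenever $e([0,n])\le An$, provided $\beta$ is large in terms of $\delta$. The complementary event is covered by Lemma 2(ii).

Put $w=s'-s$. If $w>8v$, then at least $w-2v-2\ge w/2$ points of $t_0+\mathbb Z$ in $[s+1,s'-1]$ are not good. By (2), $e([s,s'])\ge\beta^2w/16>Aw$. If $w\le8v$, the event in (6) also implies $e([s,s'])>Aw$.

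Thus, on that event, some pair of candidate points surrounding $t_0$, at distance $w\ge2v$, is good and has $e([s,s'])>Aw$. There are at most $Ck$ pairs with $k\le w<k+1$. We may assume $v\ge\beta^5$, and then summing Lemma 2(i) over the pairs gives (6).

For (7), note that $|X(t_0)|\le\min(f^*T,n)$. So $v=\lfloor\min(y,T,\delta n/2)\rfloor$ is at least $y/C$ whenever $y$ is large and the event is not empty. Since $y^2/4>8Av$ for large $y$, (7) follows from (2) and (6). ∎

## 3. Asymptotic posterior distribution when the precision is given

Fix $x\in B_j\cap(0,1)$, not a knot. We first show that the posterior near $x$ is almost unaffected by what happens far from $x$. The coupling is a two-sided form of the local Doeblin argument used for filters by Kleptsyna and Veretennikov (2008) and Douc et al. (2009). Let $\|\cdot\|_S$ denote total variation distance for the path on $[t_0-S,t_0+S]$.

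**Lemma 4.** *For every $S>0$,*

$$\lim_{T\to\infty}\ \limsup_{N\to\infty}\ E\sup_{\mathbf c}\|\Pi_{\mathbf c,T}-\Pi_{\mathbf c}\|_S=0 .$$

**Proof.** Choose $\beta\ge2f^*$ and $\ell=\lceil4\beta/f_*\rceil$ so that $32A\ell/\beta^2\le1/20$. Let $q=\lfloor T/\ell\rfloor$, $v=q\ell$ and $t_k=t_0+k\ell$. Call $[t_k,t_{k+1}]$ the $k$th segment. Under either measure, the law of $(X(t_k))_{|k|\le q}$ has the form

$$\omega(dx_{-q},dx_q)\prod_{k=-q}^{q-1}Q_k(x_k,x_{k+1})\,dx_{-q+1}\cdots dx_{q-1},$$

and only $\omega$ differs between the two. Here $Q_k(x_k,x_{k+1})$ is $d_k^{\sigma_k-1}1\{d_k>0\}$ times the bridge mean of the likelihood ratio on the segment. Given the values $X(t_k)$, the two measures fill in the segments in the same way.

Call a segment good for a path if $|X|\le\beta$ at both its ends. On a good segment, $2\beta\le d_k\le C$ and $|X|\le C$. By Lemma 1(ii),

$$e^{-G_k}\le Q_k\le e^{G_k}\qquad\text{on }[-\beta,\beta]^2,$$

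where $G_k$ depends only on the data and $EG_k\le C$.

Draw one path from each measure, independently. Given the paths, mark each good segment of each path independently, with probability $e^{-G_k}/Q_k$. This probability is at least $e^{-2G_k}$. Marking replaces $Q_k$ by

$$e^{-G_k}\,1\{|x_k|\le\beta\}\,1\{|x_{k+1}|\le\beta\},$$

which is a product of functions of the two ends separately.

Suppose that some segment to the left of $t_0-S$ is marked in both paths, and that the same is true to the right of $t_0+S$. Condition on the indices $k<k'$ of the outermost such segments. This places no condition on the marks between them. By the product form, each path on $[t_{k+1},t_{k'}]$ then has the law given by the weight

$$1\{|x_{k+1}|\le\beta\}\,Q_{k+1}\cdots Q_{k'-1}\,1\{|x_{k'}|\le\beta\},$$

which does not involve $\omega$. So $\|\Pi_{\mathbf c,T}-\Pi_{\mathbf c}\|_S$ is at most the probability that one side has no such segment.

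If a path has $e([t_0-v,t_0+v])\le8Av$, then (2) allows at most $q/20$ points $t_k$ with $|k|<q$ and $|X(t_k)|>\beta$. If both paths satisfy this bound, all but $q/5+2$ segments are good for both. By Markov's inequality, at most $q/5$ segments have $G_k>u$, except with probability $C/u$. For large $q$ there remain, on each side, at least $q/2$ segments outside $[t_0-S,t_0+S]$, each marked in both paths with probability at least $e^{-4u}$.

By (6), the expectation in the lemma is therefore at most

$$Ce^{-v/C}+C/u+2(1-e^{-4u})^{q/2}.$$

Let $T\to\infty$ and then $u\to\infty$. ∎

The limit is described as follows. Let $W$ be a two-sided standard Brownian motion. Let $\mathcal G$ be an independent gamma process, with $\mathcal G(u)$ of shape $u$. For $m,T>0$, the path

$$Y(t)=-T+2T\,\frac{\mathcal G(m(t+T))}{\mathcal G(2mT)},\qquad |t|\le T,$$

is a Dirichlet bridge from $-T$ to $T$. Given $W$, let $P_{m,T}$ be its law reweighted by

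$$\exp\Big\{\int_{-T}^T(Y(t)-t)\,dW(t)-\frac12\int_{-T}^T(Y(t)-t)^2\,dt\Big\} \tag{8}$$

and normalized. The first integral is defined by integration by parts.

With $\tau$ and $\nu$ evaluated at $x$, put

$$Y_N(t)=\frac n\nu\{F(x+\tau t/n)-F_0(x)\},\qquad \rho(x)=\frac{h(x)\tau(x)}{H(B_j)} .$$

Below, convergence "uniformly in $\mathbf c$" means that the supremum of the distance over $\mathcal C$ tends to 0. Laws on Euclidean spaces are compared in the Prokhorov metric.

**Lemma 5.** *The samples and $W$ can be defined on one probability space so that, for every $T$, the finite-dimensional distributions of $Y_N$ under $\Pi_{\mathbf c,\tau T}$ converge in probability, uniformly in $\mathbf c$, to those of $P_{m,T}$ with $m=c_j\rho(x)$. The latter are continuous in $m$.*

**Proof.** Put

$$W_N(t)=\frac{\nu}{nF_0(x)\{1-F_0(x)\}}\sum_{x<D_i\le x+\tau t/n}\{U_i-F_0(D_i)\},$$

with the usual change of sign for $t<0$. The number of terms, divided by $n^2\tau g(x)$, tends to $|t|$ in probability, uniformly on bounded intervals. Given the doses, the terms are independent, centered and bounded. Since $\kappa\tau\nu^2=1$, the invariance principle gives $W_N\to W$ in law. By Skorokhod's representation we may assume that the convergence is almost sure and locally uniform.

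Let $y_N$ be the function $Y_N$ with $F=F_0$. Then $y_N(0)=0$ and $y_N'\to1$ locally uniformly. Under the conditioning, $Y_N-y_N$ vanishes at $\pm T$. It and its square have uniformly bounded variation on $[-T,T]$.

On the range of values concerned, the derivative of the logit tends uniformly to $1/[F_0(x)\{1-F_0(x)\}]$. Hence $nF_0(x)\{1-F_0(x)\}\phi(x+\tau t/n)/\nu$ differs from $Y_N-y_N$ by a function whose supremum and variation are $o(1)$. Summation by parts in (5), with a quadratic expansion of the divergence, shows that the log likelihood ratio on the window is

$$-\int_{-T}^TW\,d(Y_N-y_N)-\frac12\int_{-T}^T(Y_N-y_N)^2\,dt+o_P(1), \tag{9}$$

uniformly over all paths that satisfy the conditioning.

Under the bridge we may write

$$Y_N(t)=y_N(-T)+\{y_N(T)-y_N(-T)\}\,\frac{\mathcal G(\alpha_N(t))}{\mathcal G(\alpha_N(T))},$$

where $\alpha_N(t)=\alpha((x-\tau T/n,\,x+\tau t/n])$. If $\mathbf c_N\to\mathbf c$, then $\alpha_N(t)\to m(t+T)$. So, almost surely, $Y_N\to Y$ at $\pm T$ and at all continuity points of $Y$. The main terms of (9) are bounded given $W$, and converge to the exponent in (8). Dominated convergence proves the assertion along every convergent sequence $\mathbf c_N$, and hence uniformly. The same argument gives continuity in $m$. ∎

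The two lemmas combine to give the limit for a given precision.

**Theorem 1.** (i) *As $T\to\infty$, $P_{m,T}$ converges to a random law $P_m$ on nondecreasing paths, determined by $m$ and $W$. The convergence holds in probability, in total variation on each bounded time interval, and uniformly for $m$ in compact subsets of $(0,\infty)$. The quantities*

$$Z_m=P_m[Y(0)\le0],\qquad \xi_m=\int Y(0)\,dP_m,\qquad V(m)=E\xi_m^2$$

*are finite. They and the finite-dimensional distributions of $P_m$ are continuous in $m$.*

(ii) *Assume* (A). *Let $x\in B_j\cap(0,1)$ not be a knot, and put $m=c_j\rho(x)$. On the probability space of Lemma 5 the following hold uniformly in $\mathbf c\in\mathcal C$. The finite-dimensional distributions of $Y_N$ under $\Pi_{\mathbf c}$ converge in probability to those of $P_m$,*

$$\Pi_{\mathbf c}[F(x)\le F_0(x)]\to Z_m\quad\text{in probability},$$

*and*

$$n\{\hat F_{\mathbf c}(x)-F_0(x)\}/\nu\to\xi_m\quad\text{in mean square}.$$

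**Proof.** Total variation distance is lower semicontinuous under convergence of finite-dimensional distributions. Compare $\Pi_{\mathbf c,\tau T}$ and $\Pi_{\mathbf c,\tau T'}$ through $\Pi_{\mathbf c}$, and apply Lemmas 4 and 5 and Fatou's lemma. This shows that the expected supremum over $m$ of the distance between $P_{m,T}$ and $P_{m,T'}$, on any bounded time interval, tends to 0 as $T,T'\to\infty$. Every compact set of values of $m$ arises from some $\mathcal C$. So $P_m$ exists.

The law of $Y(0)$ under $P_{m,T}$ has no atoms. The continuity of $Z_m$ and of the finite-dimensional distributions therefore follows from Lemma 5 by uniform approximation. So do the first two convergences in (ii), on letting $N\to\infty$ and then $T\to\infty$.

Applying (7) at the point $x+\tau t/n$ and passing to the limit gives

$$E\sup_mP_m[\,|Y(t)-t|>y\,]\le Ce^{-y/C} \tag{10}$$

for $m$ in a compact set, with $C$ free of $t$. By (7) and (10), truncating $Y_N(0)$ and $Y(0)$ at a high level changes their means by little in mean square, uniformly in $\mathbf c$. The assertions about $\xi_m$, $V$ and $\hat F_{\mathbf c}$ follow. ∎

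To deduce coverage probabilities we need to know that the limit is not degenerate.

**Lemma 6.** *For every $m>0$, $V(m)>0$, and the law of $Z_m$ has no atoms and has support $[0,1]$.*

**Proof.** Let $1<v<T$. Under $P_{m,T}$, given $Y(\pm v)$, the path on $[-v,v]$ is a Dirichlet bridge reweighted by a positive function that does not depend on $T$. Convergence in total variation passes this property to $P_m$. By (10), $P_m[Y(-v)<0<Y(v)]\to1$ in probability as $v\to\infty$. So, almost surely, $P_m[Y(-1)>0]>0$ and $0<Z_m<1$.

Put $\eta=\int_{-1}^0Y(t)\,dt$. Adding the drift $u1_{[-1,0]}$ to $W$ multiplies (8) by a constant times $e^{u\eta}$. By the Cameron–Martin theorem the new process has a law equivalent to that of $W$, so its measures $P_{m,T}$ converge as well. Compare the two limits on the sets $\{|\eta|\le y\}$ and let $y\to\infty$. This shows that the new limit is almost surely proportional to $e^{u\eta}\,dP_m$. In particular $e^{u\eta}$ is almost surely $P_m$-integrable for all integers $u$, and hence for all real $u$.

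The function

$$z(u)=\int_{\{Y(0)\le0\}}e^{u\eta}\,dP_m\Big/\int e^{u\eta}\,dP_m$$

is therefore analytic, with $z(0)=Z_m>0$. It tends to 0 as $u\to\infty$, because $\eta\le Y(0)$ and $P_m[\eta>0]>0$. So it takes each value on a set of Lebesgue measure zero, and it lies in each open subinterval of $(0,Z_m)$ on a set of positive measure.

For each $u$, the laws of $z(u)$ and $Z_m$ are equivalent. By Fubini's theorem, the law of $Z_m$ has no atoms and charges every open subinterval of $(0,\operatorname{ess\,sup}Z_m)$. The reflection $Y(t)\mapsto-Y(-t)$, $W(t)\mapsto W(-t)$ shows that $Z_m$ and $1-Z_m$ have the same law. So the support is $[0,1]$.

Finally, the mean of $Y(0)$ under the tilted law is at least that of $\eta$, which is positive for large $u$. By the same equivalence, $\xi_m$ is not almost surely zero. ∎

Consequently

$$p(m,\gamma)=P[\,|2Z_m-1|\le\gamma\,] \tag{11}$$

increases continuously and strictly from 0 to 1 as $\gamma$ goes from 0 to 1.

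## 4. Asymptotics when the precision is unknown

Now let $M_1,\dots,M_J$ be independent gamma variables with shape $a>0$ and rate $b>0$. Denote the full posterior by $\Pi$ and its mean by $\hat F$. The posterior density of $\mathbf c=(M_1,\dots,M_J)/n$ is proportional to

$$\Lambda_N(\mathbf c)\prod_jc_j^{a-1}e^{-nbc_j}. \tag{12}$$

So we must find the limit of $n^{-1}\log\Lambda_N$. We do this by writing its mean as a sum of predictive risks, as in Clarke and Barron (1990), and evaluating each risk by Theorem 1.

Let $K_j=\int\log\{dH_j/dF_0(\cdot\mid B_j)\}\,dH_j$, computed after collapsing each of $(-\infty,0]$ and $(1,\infty)$ to a point. By (A) it is finite. Put $B_j'=B_j\cap[0,1]$ and

$$\psi(m)=\frac{3m}2\int_m^\infty\frac{V(u)}{u^2}\,du,\qquad \Psi_j(c)=\int_{B_j'}\frac{\psi(c\rho(x))}{\tau(x)}\,dx. \tag{13}$$

**Lemma 7.** *Let $r_N(\mathbf c)=E\int_0^1\mathrm{KL}(F_0,\hat F_{\mathbf c})\,g\,dx$. Uniformly on $\mathcal C$,*

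$$n^2r_N(\mathbf c)\to\frac12\sum_j\int_{B_j'}\frac{V(c_j\rho)}{\tau}\,dx,\qquad \operatorname{Var}\log\Lambda_N(\mathbf c)\le Cn\log^2N .$$

**Proof.** Given the tolerances, conjugacy bounds the posterior mean of $F(0)$ below by

$$\frac1{J+N}\cdot\frac{M_1H_1((-\infty,0])}{M_1+N},$$

and there is a similar bound for $1-F(1)$. So $N^{-3}\le\hat F_{\mathbf c}\le1-N^{-3}$ on $[0,1]$, and $\mathrm{KL}(F_0,\hat F_{\mathbf c})\le C(\hat F_{\mathbf c}-F_0)^2\log N$. By Lemma 2(iii), the points within $n^{-1/10}$ of a knot contribute $O(n^{-1/30}\log N)$ to $n^2r_N$.

At the other points, (2) and Lemma 2(ii) give $|\hat F_{\mathbf c}-F_0|\le Cn^{-1/2}$, except with probability $Ce^{-n/C}$. There

$$g\,\mathrm{KL}(F_0,\hat F_{\mathbf c})=\{\tfrac12+o(1)\}\,\kappa\,(\hat F_{\mathbf c}-F_0)^2 .$$

Those within a fixed distance $\delta$ of a knot contribute at most $C\delta^{1/3}$. On the rest apply Theorem 1(ii), with (7) for domination, and use $\kappa\nu^2=1/\tau$. Letting $\delta\to0$ proves the first assertion.

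Deleting one observation, with the $M_j$ unchanged, changes $\log\Lambda_N$ by the logarithm of the ratio of its predictive probability to its true probability. In absolute value this is at most $C\log N$ times the error, at that dose, of the Bayes estimator from the other observations. By Lemma 2(ii) its mean square is at most $Cn^{-2}\log^2N$. By the inequality of Efron and Stein (1981), the variance is at most $N$ times this. ∎

**Lemma 8.** *The function $\psi$ is finite, and $\psi(m)=O(m^{-1/2}\log m)$ as $m\to\infty$. Moreover*

$$\sup_{\mathbf c\in\mathcal C}\Big|n^{-1}\log\Lambda_N(\mathbf c)+\sum_j\{K_jc_j+\Psi_j(c_j)\}\Big|\to0\quad\text{in probability}. \tag{14}$$

**Proof.** Put $\Delta_N(\mathbf c)=n^{-1}E\log\Lambda_N(\mathbf c)+\sum K_jc_j$, and let $\mathbf c_N\to\mathbf c$. We first show that, for large $s$,

$$\limsup\Delta_N(\mathbf c_N)\le0,\qquad \liminf\Delta_N(s\mathbf c_N)\ge-Cs^{-1/2}\log s, \tag{15}$$

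with $C$ free of $s$.

*Upper bound.* Fix a finite grid in $(0,1)$ that contains the inner knots. Let $\mathcal A$ be the set where $|F-F_0|\le\varepsilon$ on the grid. Off $\mathcal A$, monotonicity gives $e([0,n])\ge N/C'$, with $C'$ depending on the grid and on $\varepsilon$. By Lemma 1(i), after enlarging $C'$, we have $L\le e^{-N/C'}$ off $\mathcal A$, except with probability $4e^{-N/C'}$. Always $L\le e^{CN}$, and $EL=1$ for each $F$. So Jensen's inequality gives

$$E\log\Lambda_N\le\log\{\pi(\mathcal A)+e^{-N/C'}\}+o(1),$$

where $\pi$ is the prior for the given precisions. By (3), $\limsup n^{-1}\log\pi(\mathcal A)\le-\sum c_jK_j'+O(\varepsilon)$, where $K_j'$ is the divergence computed on the cells of the grid. Let $\varepsilon\to0$ and then refine the grid. By (A), $K_j'\to K_j$.

*Lower bound.* Cut $[0,n]$ at the knots, and further into $q$ cells of length between $s^{1/2}$ and $2s^{1/2}$. Let $\mathcal A$ now be the set where $|X|\le1/s$ at all division points. The bounded cells have $\sigma_l$ of order $s^{3/2}$ and $d_l$ of order $s^{1/2}$. For the two unbounded cells the orders are $sn$ and $n$.

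Replacing $F$ by $F_0$ therefore changes the first sum in (3) by $O(q)$. After the replacement, that sum is at most $M_jK_j$ in $B_j$, because grouping does not increase divergence. Hence

$$\log\pi(\mathcal A)\ge-\sum M_jK_j-Cq\log s-O(\log n).$$

Given the values at the division points, $X(t)$ has variance at most $d_l^2/\sigma_l\le Cs^{-1/2}$. Its mean is at most $1/s+o(1)$ in absolute value, by the uniform continuity of $f/h$. By Jensen's inequality,

$$E\log\Lambda_N\ge\log\pi(\mathcal A)-C\int e([0,n])\,d\pi(\cdot\mid\mathcal A)\ge\log\pi(\mathcal A)-Cns^{-1/2}-o(n).$$

Since $q\le ns^{-1/2}$, this proves (15).

*Convergence of the mean.* Keep the precisions equal to $n\mathbf c_N$ and add the observations one at a time, starting from $N'=\lfloor N/s^3\rfloor$. The $(k+1)$th observation lowers $E\log\Lambda$ by exactly $r_k(n\mathbf c_Nk^{-1/3})$. The substitution $u=mt^{-1/3}$ gives

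$$\frac12\int_{s^{-3}}^1t^{-2/3}V(mt^{-1/3})\,dt=\frac{3m}2\int_m^{sm}\frac{V(u)}{u^2}\,du .$$

Let $\Psi_j^{(s)}$ be defined as in (13), with this truncated integral in place of $\psi$. Lemma 7 and convergence of Riemann sums give

$$\Delta_N(\mathbf c_N)-(N'/N)^{1/3}\Delta_{N'}\big((N/N')^{1/3}\mathbf c_N\big)\to-\sum\Psi_j^{(s)}(c_j).$$

By (15), applied with $N'$ observations, every limit point of $\Delta_N(\mathbf c_N)$ lies between $-\sum\Psi_j^{(s)}(c_j)-Cs^{-3/2}\log s$ and $-\sum\Psi_j^{(s)}(c_j)$. This holds for all large $s$. Hence $\psi$ is finite and $\Delta_N(\mathbf c_N)\to-\sum\Psi_j(c_j)$. The limit is continuous, so the convergence is uniform on compact sets.

By (15) again, $\sum\Psi_j(sc_j)\le Cs^{-1/2}\log s$. Take $J=1$ and $h$ proportional to $1/\tau$ on $[0,1]$. Then $\rho$ is constant, and the bound on $\psi$ follows.

*Uniform convergence.* Write $(M)_N=M(M+1)\cdots(M+N-1)$. The prior probability of the responses is a sum over the allocations of the tolerances to the cells cut out by the doses and knots. By the formula for Dirichlet moments, each term becomes nondecreasing in every $M_j$ when multiplied by $\prod(M_j)_N$. So, if $\mathbf c\le\mathbf c'$ coordinatewise and all $M_j\ge1$,

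$$n^{-1}\log\Lambda_N(\mathbf c')\ge n^{-1}\log\Lambda_N(\mathbf c)-(1+\log N)\sum(c_j'-c_j).$$

It therefore suffices to prove (14) on a grid of mesh $(\log N)^{-2}$ in a compact box containing $\mathcal C$. There it follows from the variance bound of Lemma 7 and Chebyshev's inequality. ∎

It remains to exclude very small and very large precisions.

**Lemma 9.** *There is $\varepsilon>0$ such that $E\,\Pi[\mathbf c\notin[\varepsilon,1/\varepsilon]^J]\le Ce^{-n/C}$. Also $\psi(m)\to\infty$ as $m\to0$.*

**Proof.** Let $A_1$ be large, and suppose that $e([0,n])\le A_1n$. Take $\ell=\lceil4\beta/f_*\rceil$, and place $q=\lfloor n/(J\ell)\rfloor$ consecutive segments of length $\ell$ in $nB_j'$. If $\beta$ is large in terms of $A_1$, then (2) shows that at least $k=\lfloor q/2\rfloor$ of them have $|X|\le\beta$ at both ends. Each such segment corresponds to a dose interval of $F$-mass at least $1/n$.

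For $k$ specified segments, apply Markov's inequality to the product of their masses under $F(\cdot\mid B_j)$. Given $M_j$, the prior probability that all of them have mass at least $1/n$ is at most

$$\frac{n^k\prod\sigma_l}{(M_j)_k}\le\frac{C^kM_j^{k-1}}{(k-1)!}.$$

There are at most $2^q$ choices of the segments, and $k\ge n/C$. So there is $\varepsilon>0$ such that

$$\pi[e([0,n])\le A_1n]\le e^{-A_1n}\qquad\text{whenever some }M_j\le\varepsilon n. \tag{16}$$

Since $b>0$, we may also arrange that the prior probability of $\max M_j>n/\varepsilon$ is at most $e^{-A_1n}$.

On $\{e([0,n])>A_1n\}$ use Lemma 1(i). On its complement use these prior bounds, $EL=1$ and Markov's inequality. It follows that the prior integral of $L$ over $\{\mathbf c\notin[\varepsilon,1/\varepsilon]^J\}$ is at most $e^{-A_1n/C}$, except with probability $Ce^{-n/C}$, where $C$ is free of $A_1$. By Lemma 2(ii) with $\mathcal C=[1,2]^J$, the whole integral is at least $e^{-Cn}$, with a similar exception. Taking $A_1$ large proves the first assertion.

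For $J=1$ and fixed $c\le\varepsilon$, the same argument gives $\Lambda_N(c)\le e^{-A_1n/C}$ with probability tending to 1. By (14), $\Psi_1(c)\to\infty$ as $c\to0$. The case of constant $\rho$ gives the assertion about $\psi$. ∎

We can now describe the full posterior. Let $p_{N,J}(x,\gamma)$ be the probability that the equal-tailed credible interval for $F(x)$ of level $\gamma\in(0,1)$ contains $F_0(x)$.

**Theorem 2.** *Assume* (A), *fix $J\ge1$, and give the precisions independent gamma priors with shape $a>0$ and rate $b>0$. Let $\mathcal M_j$ be the set of minimizers over $c>0$ of*

$$\Phi_j(c)=(b+K_j)c+\Psi_j(c).$$

(i) *Each $\mathcal M_j$ is nonempty and compact. The posterior probability that $M_j/N^{1/3}$ lies in any given neighborhood of $\mathcal M_j$ tends to 1 in probability. Except for countably many $b$, each $\mathcal M_j$ is a single point $c_j^*$.*

(ii) *Suppose that each $\mathcal M_j$ is a single point. Let $x\in B_j\cap(0,1)$ not be a knot, and put $m=c_j^*\rho(x)$. Then the three convergences of Theorem 1(ii) hold for $\Pi$ and $\hat F$. In particular,*

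$$N^{2/3}E\{\hat F(x)-F_0(x)\}^2\to\nu(x)^2V(m)>0,\qquad p_{N,J}(x,\gamma)\to p(m,\gamma)\in(0,1).$$

*Furthermore,*

$$N^{2/3}E\int_0^1\kappa\,(\hat F-F_0)^2\,dx\to\frac23\sum_j\min_{c>0}\Phi_j(c). \tag{17}$$

**Proof.** (i) The function $\Phi_j$ is continuous and tends to infinity at 0 and at $\infty$. By Lemma 9 we may restrict $\mathbf c$ to a compact box whose interior contains $\prod\mathcal M_j$. On this box, (14) shows that (12) equals $\exp[-n\{\sum\Phi_j(c_j)+o_P(1)\}]$ uniformly. The concentration follows.

If $c$ is a minimizer for $b$ and $c'$ is one for $b'>b$, adding the two defining inequalities gives $c'\le c$. So the open intervals $(\min\mathcal M_j,\max\mathcal M_j)$ belonging to different $b$ are disjoint, and only countably many are nonempty.

(ii) The posterior $\Pi$ is the mixture of the $\Pi_{\mathbf c}$ over the posterior of $\mathbf c$. Since $|X|\le n$, Lemma 9 makes the part outside the box negligible, also for the mean square statements. Inside the box, use part (i) with the uniformity and continuity in Theorem 1. The bound (10) provides the domination needed for $\xi_m$.

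The posterior cdf of $F(x)$ is continuous and strictly increasing on $[0,1]$. So the credible interval contains $F_0(x)$ exactly when $|2\Pi[F(x)\le F_0(x)]-1|\le\gamma$. Lemma 6 gives the limiting coverage.

By (7), Lemma 2(iii) and Lemma 9, the pointwise limits of the risk may be integrated. The left side of (17) thus tends to $\sum\int_{B_j'}V(c_j^*\rho)/\tau\,dx$. From (13),

$$\psi(m)-m\psi'(m)=\tfrac32V(m). \tag{18}$$

Hence $\Phi_j(c)-c\Phi_j'(c)=\frac32\int_{B_j'}V(c\rho)/\tau\,dx$. Since $\Phi_j'(c_j^*)=0$, (17) follows. ∎

**Remark 1.** The case $J=1$ is the usual DP prior with a gamma precision. Its limit retains the prior guess even outside the dose range. Moving mass of $H$ between $(-\infty,0]$ and $(1,\infty)$ leaves $\Psi_1$ and $\rho$ unchanged, but in general changes $K_1$. Since $\Psi_1'(c_1^*)=-(b+K_1)$, it then changes $m$ at every dose.

On a short piece of the dose range, any prior guess satisfying (A) has nearly the right conditional shape. The precision of that piece then adjusts to the local scale $\tau$, and the nuisance parameters cancel.

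**Theorem 3.** *For all $b>0$ outside a countable set, which does not depend on $F_0$, $g$, $H$, $a$ or $x$, the function $bm+\psi(m)$ has a unique minimizer $m_b$. Take such a $b$, assume* (A), *and fix $x\in(0,1)$. As $J\to\infty$ through values for which $x$ is not a knot,*

$$\limsup_{N\to\infty}\big|p_{N,J}(x,\gamma)-p(m_b,\gamma)\big|\to0,$$

$$\limsup_{N\to\infty}\big|N^{2/3}E\{\hat F(x)-F_0(x)\}^2-\nu(x)^2V(m_b)\big|\to0 .$$

*For each $p_0\in(0,1)$ there is exactly one level $\gamma$, depending only on $b$ and $p_0$, for which this limiting coverage equals $p_0$. Moreover $V(m_b)=O(b^{1/3}\log(1/b))$ as $b\to0$.*

**Proof.** Uniqueness is proved as in Theorem 2(i). Let $B_j$ contain $x$, and write $m=c\rho(x)$. As $J\to\infty$, continuity gives $K_j\to0$ and $JH(B_j)\to h(x)$. Also $\rho/\rho(x)$ and $\tau/\tau(x)$ tend to 1 uniformly on $B_j$. Therefore

$$J\tau(x)\,\Phi_j\big(m/\rho(x)\big)\to bm+\psi(m),$$

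uniformly for $m$ in compact subsets of $(0,\infty)$. For large $J$ the left side is at least $\frac12\{bm+\min_{m/2\le u\le2m}\psi(u)\}$, which tends to infinity at 0 and at $\infty$. So, for any $\varepsilon>0$ and all large $J$, every $c\in\mathcal M_j$ satisfies $|c\rho(x)-m_b|<\varepsilon$.

For such $J$, Theorems 1 and 2(i) give

$$\big|\Pi[F(x)\le F_0(x)]-Z_{m_b}\big|\le\sup_{|m-m_b|\le\varepsilon}|Z_m-Z_{m_b}|+o_P(1).$$

With Lemma 9 they give the corresponding bound in mean square for $n\{\hat F(x)-F_0(x)\}/\nu-\xi_{m_b}$. Neither bound requires $\mathcal M_j$ to be a single point. Let $\varepsilon\to0$, and use continuity in $m$, (10) and Lemma 6. This proves the two limits. The assertion about $\gamma$ follows from the properties of (11).

Finally, by (18), $V(m_b)=\frac23\min_m\{bm+\psi(m)\}$. Take $m=b^{-2/3}$ and apply Lemma 8. ∎

**Remark 2.** For the estimator $\tilde F$ of Ayer et al. (1955), $n\{\tilde F(x)-F_0(x)\}/\nu$ converges in law to $4^{1/3}\operatorname{argmin}_t\{W(t)+t^2\}$ (Groeneboom and Wellner (1992)). By Theorem 3, taking $b$ small and then $J$ large makes the limiting mean square error of the Bayes estimator an arbitrarily small fraction of the variance of this limit, on the same scale. The comparison is for each fixed $F_0$ and uses the continuity of $f$. It is not a minimax statement.

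**Remark 3.** We have not shown that the exceptional sets of rates $b$ are empty. They are empty if $V$ is strictly decreasing, since

$$\psi'(m)=-\frac32\int_m^\infty\frac{V(m)-V(u)}{u^2}\,du$$

is then strictly increasing. Theorem 3 concerns an iterated limit and does not cover a specified sequence $J=J_N$. The functions $V$ and $p$ are defined through $P_m$, and no closed form is obtained for them.
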